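# Context-Aware Low-Rank Approximation Beyond One Kronecker Product: Two Terms Are Tractable, Three Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware compression replaces a weight matrix by a low-rank matrix that is close to it in a data-dependent norm. An SVD solves this problem when the norm is given by one Kronecker product. This structure is lost when regularization is combined with weights on both the inputs and the outputs of a layer. The resulting two-term norms also include the energy norms of Sylvester equations and the Sobolev norm $H^1$.

For every two-term norm, we give a deterministic polynomial-time algorithm that matches the optimal rank-$r$ error up to $\delta\|W\|$ using rank $\mathcal O(r\log\log(1/\delta))$. The rank bound involves no dimension, spectral gap or condition number. With rank $\mathcal O(r\log\log(n\kappa))$, where $\kappa$ is the condition number of the weight, there is no loss in the error at all. We also prove that two terms are the limit. With three terms and polynomially bounded $\kappa$, it is NP-hard to come within any polynomial factor of the optimal error, even if the rank may grow by any polylogarithmic factor.

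## 1 Introduction

Given a layer $W\in\mathbb R^{m\times n}$ and calibration inputs $X$, context-aware compression minimizes $\|(W-W')X\|_F$ over matrices $W'$ of rank at most $r$. Parkina and Rakhuba [1] solve this problem for arbitrary, possibly singular, $X$. They also show that adding the penalty $\mu\|W-W'\|_F^2$ improves the compressed models. Loss-aware methods [3] obtain a different improvement by weighting the outputs with a matrix $G$ of gradient statistics. Using both ideas leads to

$$
\min_{\operatorname{rank}(W')\le r}\ \|G^\top(W-W')X\|_F^2+\mu\|W-W'\|_F^2. \tag{1}
$$

This is approximation in the damped K-FAC metric [4]. It raises three difficulties.

**No closed form.** The method of [1] absorbs the penalty into the augmented matrix $[X\ \ \sqrt\mu I]$. This works because both terms have the same left factor, which is false in (1).

**Singular data.** One could replace (1) by a nearby one-term norm. However, if $G$ and $X$ have norm one and both lack full row rank, every such replacement distorts the objective by a factor of at least $\mu^{-1/2}$ (Example 1). This happens precisely in the limited-data regime for which regularization is intended.

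**Richer curvature models.** One Kronecker product can leave much of the Fisher matrix unexplained [3]. Sums of products fit it better [5], but they help only if we can optimize over low-rank matrices in the resulting norm.

Our contributions are as follows.

- For any two-term norm, we match the optimal error with a doubly logarithmic increase in rank (Theorem 1 and Corollary 1). The result extends to every weight that has a two-term preconditioner.
- For three-term norms, we rule out even much weaker guarantees unless P = NP (Theorem 2).

## 2 Related Work

The closed form for one Kronecker product is given in [2] and underlies [1, 3]. General weighted low-rank approximation is NP-hard [6]. For entrywise weights of low rank, the algorithms of [7] take time exponential in the target rank. The algorithm of [8] has relative error and polynomial running time, but its output is an entrywise quotient of low-rank matrices and need not have low rank. Greedy methods achieve additive error with rank polynomial in the inverse accuracy [9].

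The closest general result we know is due to Axiotis and Sviridenko [10], who obtain rank $\mathcal O(r(\kappa+\log(1/\delta)))$. For two terms, there is also an elementary method: diagonalize as in Proposition 1, group rows with nearly equal weights, and treat each group separately. This gives relative error $1+\varepsilon$ with rank $\mathcal O(\varepsilon^{-1}r\log\kappa)$. For two-term norms, Theorem 1 removes $\kappa$ from the rank bound of [10] and reduces its dependence on the accuracy exponentially.

The same obstacle is well known in numerical analysis. The $H^1$ norm is not a cross norm, which complicates rank control in elliptic solvers [11] and prevents a direct use of the SVD [12]. Riemannian methods minimize the energy norm locally [13].

We use several established tools:

- Arveson's distance formula [14, 15];
- determinant potentials from online row sampling [16];
- the basic inequality for nuclear-norm regularization [17];
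- the analysis of orthogonal greedy approximation [18];
- the reduction from label cover to sparse solutions of linear systems [20].

The idea of splitting a matrix between two norms while preserving structure comes from interpolation theory [19]. Our doubly exponential parameter schedule is of Nash–Moser type. The main new ingredients are Propositions 2 and 3.

## 3 Weighted Low-Rank Approximation with Several Terms

For a symmetric positive definite $Q$ with condition number $\kappa$, put

$$
\|E\|_Q^2=\operatorname{vec}\{E\}^\top Q\operatorname{vec}\{E\},\qquad 
\mathrm{opt}_r=\min_{\operatorname{rank}(W')\le r}\|W-W'\|_Q .
$$

A *$K$-term norm* is a norm of the form $\|E\|^2=\sum_{j=1}^K\|L_jER_j\|_F^2$. The individual factors may be rectangular or singular.

Our algorithms use exact real arithmetic with the SVD as a primitive. All constants in $\mathcal O(\cdot)$ are absolute, and $\|\cdot\|_*$ denotes the nuclear norm.

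**Theorem 1.** *Suppose that we are given $Q$ and a two-term norm such that*

$$
\|E\|^2\le\|E\|_Q^2\le\chi\|E\|^2\quad\text{for all }E. \tag{2}
$$

*For any $W\in\mathbb R^{m\times n}$, $r\ge1$ and $0<\delta\le1/16$, one can deterministically compute $W'$ with*

$$
\operatorname{rank}(W')=\mathcal O\big(r(\chi+\log\log(1/\delta))\big),\qquad
\|W-W'\|_Q^2\le \mathrm{opt}_r^2+\delta^2\|W\|_Q^2 .
$$

*The running time is polynomial in the dimensions, $\log\kappa$ and $\log(1/\delta)$.*

For problem (1), we have $\chi=1$ for all $G$, $X$ and $\mu>0$.

**Corollary 1.** *Under (2), one can compute in polynomial time a matrix $W'$ with*

$$
\operatorname{rank}(W')=\mathcal O\big(r(\chi+\log\log(16n\kappa))\big),\qquad \|W-W'\|_Q\le\mathrm{opt}_r .
$$

Both statements are proved in Section 5. We may assume $\chi\le n$, since otherwise $W'=W$ suffices. We begin by simplifying the norm.

**Proposition 1.** *After a rank-preserving change of variables, and at the cost of doubling $\chi$, the two-term norm in (2) can be taken to be*

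$$
\|E\|^2=\|E\|_A^2+\|E\|_B^2,\qquad \|E\|_A=\|A^{1/2}E\|_F,\quad \|E\|_B=\|EB^{1/2}\|_F. \tag{3}
$$

*Here $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$ are positive definite, with condition numbers at most $(7\chi\kappa)^2$.*

*Proof.* The two-term norm has matrix $Q_0=H_1\otimes G_1+H_2\otimes G_2$, where $G_j=L_j^\top L_j$ and $H_j=R_jR_j^\top$. Its condition number is $\kappa_0\le\chi\kappa$. If one term is zero, split the other into halves.

Replace each factor $F$ by $F+\|F\|_2I/(6\kappa_0)$. Since $\|G_j\|_2\|H_j\|_2\le\|Q_0\|_2$, the new sum lies between $Q_0$ and $2Q_0$. Half of it therefore satisfies (2) with $2\chi$. Each factor now has condition number at most $7\kappa_0$.

Choose invertible $T,S$ such that $T^\top G_2T=I$, $S^\top H_1S=I$, and the matrices $A=T^\top G_1T$ and $B=S^\top H_2S$ are diagonal. The substitution $E\mapsto TES^\top$ gives (3). ∎

From now on, $\|\cdot\|$ denotes the norm (3). We also use

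$$
\mathcal N(E)=\|A^{1/2}E\|_*+\|EB^{1/2}\|_* .
$$

**Example 1.** A one-term norm cannot play the role of the preconditioner in (1). Suppose that unit vectors $u_i,v_i$ satisfy $\|G^\top u_i\|_2=\|X^\top v_i\|_2=i$ for $i=0,1$. In (1), the matrix $u_iv_j^\top$ has squared norm $ij+\mu$. In a one-term norm, the product of the norms of $u_0v_0^\top$ and $u_1v_1^\top$ equals the corresponding product for $u_0v_1^\top$ and $u_1v_0^\top$. Thus (2) would force $\mu(1+\mu)\le\chi^2\mu^2$, so $\chi\ge\mu^{-1/2}$.

## 4 Gluing Two Truncated SVDs

Each of the norms $\|\cdot\|_A$ and $\|\cdot\|_B$ has its own best rank-$r$ approximation, $Z_A$ and $Z_B$. We will move each of these matrices a little, in its own norm, until they coincide.

The cost of closing a gap $D=Z_A-Z_B$ is measured by

$$
\|D\|_{\min}^2=\sum_{i,j}\min(a_i,b_j)D_{ij}^2 .
$$

Indeed, let $D^A$ retain the entries of $D$ with $a_i\le b_j$, and let $D^B=D-D^A$. Then

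$$
\|D^A\|_A^2+\|D^B\|_B^2=\|D\|_{\min}^2. \tag{4}
$$

The two pieces may have full rank, so we will use only low-rank parts of them.

We say that $D$ has a *$(\rho,\Gamma)$-splitting* if $D=E+F$, where $E$ and $F$ have rank at most $\rho$, $\|E\|_A\le\Gamma$ and $\|F\|_B\le\Gamma$. For $M\in\mathbb R^{n\times n}$, define the submultiplicative norm

$$
|M|=\max\{\|M\|_2,\ \|B^{-1/2}MB^{1/2}\|_2\}.
$$

Right multiplication by $M$ increases each of $\|\cdot\|_A$ and $\|\cdot\|_B$ by a factor of at most $|M|$.

**Proposition 2.** *Let $A,B$ be any positive diagonal matrices, let $\lambda\ge100$, and suppose that $D$ has a $(\rho,\Gamma)$-splitting. Without knowing the splitting, one can compute $\Pi\in\mathbb R^{n\times n}$ such that*

$$
\operatorname{rank}(I-\Pi)\le c_0\rho,\qquad |\Pi|\le\lambda^4,\qquad \|D\Pi\|_{\min}\le\lambda^{-14}\Gamma,
$$

*where $c_0=6384$.*

*Proof.* See Appendix B. ∎

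Two features of this statement matter. First, the rank bound does not depend on $\lambda$. Second, $D\Pi=E\Pi+F\Pi$ still has a splitting of the *same* rank $\rho$. We can therefore repeat the step, squaring $\lambda$ each time, and the ranks of the corrections only add up.

---

**Algorithm 1: Gluing**

**Require:** $V\in\mathbb R^{m\times n}$, $r\in\mathbb N$, $\eta>0$, $\gamma\ge16$.

1. **Compute** best rank-$r$ approximations $Z_A$ and $Z_B$ of $V$ in $\|\cdot\|_A$ and $\|\cdot\|_B$.
2. **Set** $\lambda_i=100^{2^i}$ and $\Gamma_i=2\eta\lambda_i^4$. Let $\ell\ge1$ be the least index with $\lambda_\ell\ge\gamma$.
3. **For** $i=0,\dots,\ell-1$, set $D_i=Z_A-Z_B$. Obtain $\Pi_i$ from Proposition 2 for $D_i$ with parameters $(2r,\Gamma_i,\lambda_i)$, and update
$$Z_A\gets Z_A-D_i^A(I-\Pi_i),\qquad Z_B\gets Z_B+D_i^B(I-\Pi_i).$$
4. **Set** $D_\ell=Z_A-Z_B$. Obtain $\Pi$ from Proposition 2 with parameters $(r+2c_0r\ell,\Gamma_\ell,\lambda_\ell)$ for
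$$\widehat D=\begin{bmatrix}b_{\min}^{-1/2}A^{1/2}Z_A\\ Z_B\end{bmatrix}.$$
Use row weights $b_{\min}$ on the upper block and $b_{\max}$ on the lower block, and column weights $B$.
5. **Return** $Z=(Z_A-D_\ell^A)(I-\Pi)$.

---

**Proposition 3.** *Suppose that $\|V\|\le\gamma\eta$ and $\|V-Z^*\|\le\eta$ for some $Z^*$ of rank at most $r$. Then Algorithm 1 returns $Z$ with*

$$
\operatorname{rank}(Z)\le C_1r\log\log\gamma,\qquad \mathcal N(Z-Z^*)\le C_1\sqrt r\,\eta,
$$

*where $C_1$ is an absolute constant.*

*Proof.* After Step 1, both $\|Z_A-Z^*\|_A$ and $\|Z_B-Z^*\|_B$ are at most $2\eta$. Hence

$$
D_0=(Z_A-Z^*)+(Z^*-Z_B)
$$

is a $(2r,2\eta)$-splitting, and $\|D_0\|_{\min}\le4\eta$.

The updates give $D_{i+1}=D_i\Pi_i$, and $\lambda_i^4\Gamma_i=\Gamma_{i+1}$. By induction, each $D_i$ has a $(2r,\Gamma_i)$-splitting, and

$$
\|D_{i+1}\|_{\min}\le\lambda_i^{-14}\Gamma_i=2\eta\lambda_{i+1}^{-5}. \tag{5}
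$$

By (4), each correction in round $i$ has size at most $2\lambda_i^4\|D_i\|_{\min}$ in its own norm. This is at most $8\cdot10^8\eta$ for $i=0$ and at most $4\eta/\lambda_i$ for $i\ge1$. The sizes sum to less than $10^9\eta$, and each correction has rank at most $2c_0r$. Therefore, after Step 3,

$$
\|A^{1/2}(Z_A-Z^*)\|_*+\|(Z_B-Z^*)B^{1/2}\|_*=\mathcal O(\sqrt r\,\eta). \tag{6}
$$

Moreover, $Z_A$ and $Z_B$ have rank at most $\rho=r+2c_0r\ell$. Their respective norms are at most $(\gamma+10^9)\eta\le\Gamma_\ell$.

The two blocks of $\widehat D$ thus form a $(\rho,\Gamma_\ell)$-splitting. By the choice of row weights,

$$
\|Z_A\Pi\|_A^2+\|Z_B\Pi\|_B^2=\|\widehat D\Pi\|_{\min}^2\le(2\eta\lambda_\ell^{-10})^2 .
$$

The output has rank at most $c_0\rho=\mathcal O(r\log\log\gamma)$. Since $Z_A-D_\ell^A=Z_B+D_\ell^B$, we have

$$
Z-Z_A=-Z_A\Pi-D_\ell^A(I-\Pi),\qquad Z-Z_B=-Z_B\Pi+D_\ell^B(I-\Pi).
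$$

By (4) and (5), these differences have respective norms at most $5\eta/\lambda_\ell$. Their ranks are $\mathcal O(r\ell)$, and $\sqrt\ell\le\lambda_\ell$. Their weighted nuclear norms are therefore $\mathcal O(\sqrt r\,\eta)$. Combining this with (6) proves the claim. ∎

## 5 Reaching the Optimal Error with Regularization

Applied directly to $W$, Proposition 3 loses a constant factor in the error. To avoid this loss, we first remove the tail of $W$ by regularization, then glue, and finally take a few greedy steps.

Fix an optimal rank-$r$ solution $Z^*$. For $\tau>0$, let $V_\tau$ minimize the convex function

$$
J_\tau(V)=\|W-V\|_Q^2+\tau\mathcal N(V),
$$

and put $g_\tau=\mathrm{opt}_r^2-\|W-V_\tau\|_Q^2$. The next statement says that $V_\tau$ is close to $Z^*$ unless it fits $W$ substantially better than $Z^*$ does.

**Proposition 4.** *The matrix $H=V_\tau-Z^*$ satisfies*

$$
\tfrac12\|H\|^2+\tau\mathcal N(H)\le g_\tau+4r\tau^2 .
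$$

*Proof.* Strong convexity and (2) give

$$
J_\tau(V)\ge J_\tau(V_\tau)+\|V-V_\tau\|^2\quad\text{for all }V. \tag{7}
$$

Taking $V=Z^*$, we get $g_\tau\ge\|H\|^2+\tau(\mathcal N(V_\tau)-\mathcal N(Z^*))$. Lemma 1 in Appendix A, applied to both nuclear norms, yields

$$
\mathcal N(V_\tau)-\mathcal N(Z^*)\ge\mathcal N(H)-2\sqrt{2r}\,\|H\|.
$$

It remains to use $2\sqrt{2r}\,\tau\|H\|\le\frac12\|H\|^2+4r\tau^2$. ∎

**Proposition 5.** *Given $Z_0$ and $T\ge1$, one can compute $Z_T$ with $\operatorname{rank}(Z_T-Z_0)\le T$ such that, for every matrix $Y$,*

$$
\|W-Z_T\|_Q^2\le\|W-Y\|_Q^2+\frac{12\chi\,\mathcal N(Y-Z_0)^2}{T}.
$$

*Proof.* We first show that every $H$ is a sum of rank-one matrices $H_l$ with

$$
\sum_l\|H_l\|\le\mathcal N(H). \tag{8}
$$

The SVDs of $A^{1/2}H$ and $HB^{1/2}$ give full-rank factorizations $H=U_1V_1^\top=U_2V_2^\top$ with

$$
\|A^{1/2}U_1\|_F\|V_1\|_F=\|A^{1/2}H\|_*,\qquad \|U_2\|_F\|B^{1/2}V_2\|_F=\|HB^{1/2}\|_* .
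$$

Write $U_2=U_1K$, so that $V_2=V_1K^{-\top}$. Rotate the two factorizations by the left and right singular vectors of $K$, respectively. This preserves the displayed equalities and makes $K$ diagonal. The factorizations then have the same rank-one terms $H_l$. Applying Cauchy–Schwarz to $\sum_l\|H_l\|_A$ and $\sum_l\|H_l\|_B$ gives (8).

Next, we show how to maximize a linear functional, to within a factor $\sqrt3$, over rank-one matrices with $\|E\|\le1$. For $\theta>0$, the one-term norm

$$
\|E\|_\theta^2=\theta^{-1}\|(A+\theta I)^{1/2}E(B+\theta I)^{1/2}\|_F^2
$$

dominates $\|\cdot\|$, and one SVD solves the maximization for it. Let $u,v$ be unit vectors, and put $\alpha=u^\top Au$ and $\beta=v^\top Bv$. If $\theta\le\max(\alpha,\beta)\le2\theta$, then

$$
\|uv^\top\|_\theta^2=\alpha+\beta+\theta+\alpha\beta/\theta\le3(\alpha+\beta)=3\|uv^\top\|^2 .
$$

By Proposition 1, it suffices to try $\mathcal O(\log(2\chi\kappa))$ powers of two for $\theta$.

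Now let $Z_t-Z_0$ be the $Q$-orthogonal projection of $W-Z_0$ onto the span of the first $t$ chosen rank-one matrices. Choose the next one by applying the procedure above to $\phi=\langle W-Z_t,\cdot\rangle_Q$. Put $e_t=\|W-Z_t\|_Q^2-\|W-Y\|_Q^2$. Orthogonality gives

$$
\phi(Y-Z_0)=\|W-Z_t\|_Q^2-\langle W-Z_t,W-Y\rangle_Q\ge e_t/2 .
$$

If $e_t>0$, then by (8) the chosen matrix $E$ has $\phi(E)\ge e_t/(2\sqrt3\,\mathcal N(Y-Z_0))$. It also has $\|E\|_Q^2\le\chi$. Hence $e_{t+1}\le e_t-e_t^2/c$, where $c=12\chi\,\mathcal N(Y-Z_0)^2$. The sequence $e_t$ is nonincreasing, and $1/e_{t+1}\ge1/e_t+1/c$ as long as it stays positive. Thus $e_T\le c/T$. ∎

---

**Algorithm 2: Low-rank approximation with a two-term preconditioner**

**Require:** $W\ne0$, $Q$, $A$, $B$, $\chi$, $r$, $\delta$.

1. **For** $i=0,\dots,i_{\max}=\lceil\log_2(1/\delta)\rceil$, set $\tau_i=2^{-i}\|W\|_Q/\sqrt r$ and do the following.
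   - **Compute** $V$ with $J_{\tau_i}(V)\le\min J_{\tau_i}+r\tau_i^2$.
   - **Call** Algorithm 1 with $\eta=5\sqrt r\,\tau_i$ and $\gamma=1/\delta$ to obtain $Z_0$. Discard this $i$ if $\operatorname{rank}(Z_0)>C_1r\log\log\gamma$.
   - **Apply** Proposition 5 with $T=\lceil48(5C_1+3)^2\chi r\rceil$.
2. **Return** the candidate $Z_T$ with the smallest error.

---

*Proof of Theorem 1.* Every candidate satisfies the rank bound. The ellipsoid method solves the convex problems to the required accuracy within the stated time. All other steps take polynomial time whether or not the hypothesis of Proposition 3 holds (see Appendix B). It remains to exhibit one accurate candidate.

We have $g_{\tau_0}\le\|W\|_Q^2=r\tau_0^2$. Let $i\le i_{\max}$ be the largest index with $g_{\tau_i}\le r\tau_i^2$, and write $\tau=\tau_i$. Proposition 4 and (7) give

$$
\|V-Z^*\|\le(\sqrt{10}+1)\sqrt r\,\tau\le\eta .
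$$

Since $\eta\ge\frac52\delta\|W\|_Q$, we also have $\|V\|\le2\|W\|_Q+\eta\le\eta/\delta$. Proposition 3 applies, so this index is not discarded and $\mathcal N(Z_0-Z^*)\le5C_1r\tau$.

If $i=i_{\max}$, put $Y=Z^*$. Otherwise $g=g_{\tau/2}>r\tau^2/4$, and we put

$$
Y=Z^*+\frac{r\tau^2}{4g}\,(V_{\tau/2}-Z^*).
$$

In this case, Proposition 4 gives $\mathcal N(V_{\tau/2}-Z^*)\le10g/\tau$, so $\mathcal N(Y-Z^*)\le3r\tau$. Convexity gives $\|W-Y\|_Q^2\le\mathrm{opt}_r^2-r\tau^2/4$.

In both cases $\mathcal N(Y-Z_0)\le(5C_1+3)r\tau$, and Proposition 5 yields

$$
\|W-Z_T\|_Q^2\le\|W-Y\|_Q^2+r\tau^2/4 .
$$

The right-hand side is at most $\mathrm{opt}_r^2$ if $i<i_{\max}$. It is at most $\mathrm{opt}_r^2+\delta^2\|W\|_Q^2$ if $i=i_{\max}$. ∎

*Proof of Corollary 1.* In the coordinates (3), where $\chi\le2n$, write $R=W-Z^*$ as the sum of its single-column parts $R_j$. These are orthogonal for $\|\cdot\|$, so $\sum_j\|R_j\|_Q\le\sqrt{\chi n}\,\|R\|_Q$. If $R\neq0$, then some nonzero $R_j$ has cosine at least $(\chi n)^{-1/2}$ with $R$ in the $Q$ inner product. Adding a multiple of it to $Z^*$ shows that

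$$
\mathrm{opt}_{r+1}^2\le\Big(1-\frac1{2n^2}\Big)\mathrm{opt}_r^2 .
$$

In the original coordinates, the ordinary truncated SVD $W_r$ satisfies $\|W-W_r\|_Q^2\le\kappa\,\mathrm{opt}_r^2$. Apply Theorem 1 to $W-W_r$ with target rank $2r+1$ and $\delta=1/(16n\sqrt\kappa)$, and add $W_r$ to the output. The squared error is at most $\mathrm{opt}_{r+1}^2+\mathrm{opt}_r^2/(256n^2)\le\mathrm{opt}_r^2$. ∎

**What happens with a third term?** Neither the rank guarantee nor the error guarantee survives, even for polynomially conditioned weights.

**Theorem 2.** *For every $c\ge1$ there is $c'$ such that the following task is NP-hard. Given $W\in\mathbb Q^{n\times n}$, a rank $r$, and a three-term norm $\|\cdot\|_Q$ with rational factors and $\kappa\le n^{c'}$, find $W'$ with*

$$
\operatorname{rank}(W')\le r(\log n)^c,\qquad \|W-W'\|_Q\le n^c\,\mathrm{opt}_r .
$$

*Proof.* See Appendix C. ∎

## 6 Applications

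### 6.1 Model compression

Theorem 1 solves (1) with a rank bound independent of $\mu$ and of the singular values of $G$ and $X$. As in [1], large calibration matrices can first be replaced by triangular factors from a QR decomposition.

The theorem also applies with $\chi=1$ to every positive definite $Q=H_1\otimes G_1+H_2\otimes G_2$ with symmetric, possibly indefinite, factors. Such sums arise when fitting Fisher matrices [5]. To see that they are two-term norms (compare [24]), note that the partial traces of $Q$ are positive definite and lie in the spans of $G_1,G_2$ and of $H_1,H_2$. Each pair can therefore be diagonalized by a congruence. This leaves a positive entrywise weight matrix of rank at most two, which is a sum of two nonnegative rank-one matrices [23].

Likewise, positive entrywise weights $(w_{ij})$ of rank two give $\chi=1$ for the objective $\sum w_{ij}E_{ij}^2$. They give $\chi=2$ for the objective $\sum w_{ij}^2E_{ij}^2$ used in [7, 8].

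### 6.2 Matrix equations and Sobolev norms

Consider a Sylvester equation $AW+WB=F$ with symmetric positive definite coefficients and an arbitrary right-hand side. Its energy norm has $\chi=1$, and its residual norm $\|AE+EB\|_F$ has $\chi=2$. By trying all $r$, Corollary 1 approximates the smallest rank meeting a prescribed tolerance, in either norm, within a factor $\mathcal O(\log\log(16n\kappa))$.

On a tensor-product finite element space, the norm of $H^1(\Omega_1\times\Omega_2)$ is a two-term norm. Theorem 1 therefore gives near-optimal $H^1$ truncation with a mesh-independent rank bound. For a symmetric coercive problem with nonseparable coefficients, the same holds in the energy norm, with $\chi$ equal to the ratio of the continuity and coercivity constants.

## 7 Limitations

These are complexity results. The absolute constants are very large, and we do not claim that Algorithm 2 is practical as stated. The analysis assumes exact arithmetic and does not cover rounding errors. We do not know whether the doubly logarithmic factor can be replaced by a constant.

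## 8 Conclusion

The number of Kronecker terms determines what can be guaranteed in context-aware low-rank approximation. One term is solved by an SVD. Two terms, including regularized loss-aware compression, allow the optimal error with a doubly logarithmic increase in rank. Three terms allow no comparable guarantee unless P = NP.

## Appendix A. Known Results

**Lemma 1.** *If $\operatorname{rank}(Y)\le r$, then $\|Y+H\|_*\ge\|Y\|_*+\|H\|_*-2\sqrt r\,\|H\|_F$.*

*Proof.* Mirsky's inequality [22] gives $\|Y+H\|_*\ge\sum_i|\sigma_i(Y)-\sigma_i(H)|$. This sum is at least $\|Y\|_*+\|H\|_*-2\sum_{i\le r}\sigma_i(H)$. Apply Cauchy–Schwarz to the last term. ∎

**Theorem 3 (Arveson [14], finite-dimensional form).** *Let $\mathcal S_1\subseteq\dots\subseteq\mathcal S_L=\mathbb R^n$ and $\mathcal T_1\subseteq\dots\subseteq\mathcal T_L\subseteq\mathbb R^p$ be subspaces. Suppose that $X\in\mathbb R^{p\times n}$ satisfies $\operatorname{dist}(Xv,\mathcal T_t)\le\|v\|_2$ for all $t$ and all $v\in\mathcal S_t$. Then there is $K$ with $K\mathcal S_t\subseteq\mathcal T_t$ for all $t$ and $\|X-K\|_2\le1$.*

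The matrix $K$ is computable in polynomial time. In orthonormal bases adapted to the two chains, the blocks of $X-K$ strictly below the diagonal are prescribed, and the others are free. Fill the free blocks column by column, from bottom to top. Each step completes one corner of a $2\times2$ block matrix whose known block row and block column are contractions. An explicit contractive completion is given in [15].

A *label cover instance* is a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a relation $\pi_e\subseteq\Sigma^2$ for each edge $e=(u,v)$. For every $\beta$, at most one $\alpha$ has $(\alpha,\beta)\in\pi_e$. The *value* is the largest fraction of edges satisfied by a labeling of the vertices.

**Theorem 4 (Dinur–Steurer [21, Corollary 1.4]).** *For every $d>0$, it is NP-hard to distinguish label cover instances of size $N$ and alphabet size at most $N$ that have value $1$ from those that have value at most $(\log N)^{-d}$.*

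## Appendix B. Proof of Proposition 2

Where $a_i\ll b_j$, the matrix $A^{1/2}D$ is close to the unknown low-rank matrix $A^{1/2}E$. These positions form a staircase, and the opposite staircase similarly reveals $FB^{1/2}$. We first show how to use one staircase.

### B.1 One sweep

Let $P_0\succeq P_1\succeq\dots\succeq P_L$ be coordinate projectors on the rows. Let $0=S_0\preceq S_1\preceq\dots\preceq S_L=I$ be coordinate projectors on the columns. We use the following notation.

- $\Omega$ is the union, over $t\ge1$, of the rectangles of positions selected by $P_t$ and $S_t$.
- $M$ is *causal* if it maps the range of each $S_t$ into itself.
- $X_t$ consists of the columns of $X$ selected by $S_t-S_{t-1}$.
- $\mathcal K(X)=\bigoplus_{t=1}^LP_{t-1}X_t$ is a block diagonal matrix. Note that $\|\mathcal K(X)\|_F\le\|X\|_F$.
- $\operatorname{tail}_k(X)$ is the Frobenius distance from $X$ to the matrices of rank at most $k$.

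The index $t-1$ in $\mathcal K$ is important: the next lemma controls one more block of rows than the staircase reveals.

**Lemma 2.** *Let $\lambda\ge100$, $\nu>0$ and $k=42\rho$. Suppose that some $Y_0$ of rank at most $\rho$ satisfies*

$$
\|Y_0\|_F\le\lambda^{19}\nu,\qquad \|(Y-Y_0)|_\Omega\|_F\le\nu .
$$

*Without knowing $Y_0$, one can compute from $Y$ a causal matrix $M$ such that*

$$
\|M\|_2\le\lambda,\qquad\operatorname{rank}(M)\le k,\qquad\operatorname{tail}_k\big(\mathcal K(Y_0(I-M))\big)\le\lambda^2\nu .
$$

*Proof.* Let $N$ equal $Y-Y_0$ on $\Omega$ and zero elsewhere. Put $Y'=Y_0+N$, so that $P_tY'S_t=P_tYS_t$. Set

$$
\sigma=\lambda\nu/\sqrt\rho,\qquad \Phi(X)=\log\det(I+XX^\top/\sigma^2).
$$

We have $Y'Y'^\top\preceq2Y_0Y_0^\top+2NN^\top$. Bound the contribution of $N$ by its trace, and use the arithmetic–geometric mean inequality for $Y_0$. This gives

$$
\Phi(2\lambda Y')\le\rho\log(1+8\lambda^{38})+8\rho\le k\log\lambda. \tag{9}
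$$

*Step 1: choosing a subspace.* Start with $\mathcal U=\{0\}$, and process $t=1,\dots,L$ in order. For the current $\mathcal U$, consider the quadratic form

$$
d_t(v)^2=\min_{u\in\mathcal U}\left\{\lambda^{-2}\|u\|_2^2+\sigma^{-2}\|P_tY(v-u)\|_2^2\right\}.
$$

While some unit vector $v\in\operatorname{ran}S_t$ has $d_t(v)>1$, replace $\mathcal U$ by $\mathcal U+\operatorname{span}(v)$. Finding $v$ is an eigenvalue problem. Such a vector is never already in $\mathcal U$, so there are at most $n$ additions on any input. Let $\mathcal U_t\subseteq\operatorname{ran}S_t$ be the subspace at the end of stage $t$.

To count the additions under the hypothesis of the lemma, let $P_{\mathcal U}$ be the orthogonal projector onto $\mathcal U$, and put $G=\sigma^2I+\lambda^2Y'P_{\mathcal U}Y'^\top$. The ridge regression identity defines a seminorm $d$ by

$$
d(v)^2=\min_{u\in\mathcal U}\left\{\lambda^{-2}\|u\|_2^2+\sigma^{-2}\|Y'(v-u)\|_2^2\right\}=(Y'v)^\top G^{-1}Y'v .
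$$

A vector $v$ about to be added has $d(v)\ge d_t(v)>1$, while $d(P_{\mathcal U}v)\le1/\lambda$. The normalization $w$ of $(I-P_{\mathcal U})v$ thus has $d(w)\ge1-1/\lambda$. The addition multiplies $\det G$ by

$$
1+\lambda^2d(w)^2\ge1+(\lambda-1)^2\ge\lambda .
$$

The quantity $\log\det(G/\sigma^2)$ starts at zero and never exceeds $\Phi(\lambda Y')$. By (9), $\dim\mathcal U_L\le k$.

*Step 2: constructing $M$.* The subspaces

$$
\mathcal T_t=\{(u/\lambda,\ Yu/\sigma+y):u\in\mathcal U_t,\ P_ty=0\}
$$

increase with $t$. For $v\in\operatorname{ran}S_t$, the distance from $(0,Yv/\sigma)$ to $\mathcal T_t$ is the value of $d_t(v)$ at the end of stage $t$. It is therefore at most $\|v\|_2$.

Apply Theorem 3 to the map $v\mapsto(0,Yv/\sigma)$, and write the upper block of $K$ as $M/\lambda$. Then $\|M\|_2\le\lambda$ and $M\operatorname{ran}S_t\subseteq\mathcal U_t$. In particular, $M$ is causal and has rank at most $k$. Applying $P_t$ to the lower block gives $\|P_tY(I-M)S_t\|_2\le\sigma$.

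*Step 3: the additional block of rows.* Put $X=Y'(I-M)$. By causality, $\|P_tXS_t\|_2\le\sigma$ for $0\le t\le L$. Since $\|I-M\|_2\le2\lambda$, inequality (9) gives $\Phi(X)\le k\log\lambda$.

Let $G_t=\sigma^2I+XS_tX^\top$. Then $P_tG_tP_t\preceq2\sigma^2P_t$. Substituting $y=P_tx/(2\sigma^2)$ in $x^\top G_t^{-1}x\ge2x^\top y-y^\top G_ty$ shows that $G_t^{-1}\succeq P_t/(2\sigma^2)$. Consequently,

$$
\frac{\det G_t}{\det G_{t-1}}=\det\left(I+X_t^\top G_{t-1}^{-1}X_t\right)\ge\det\left(I+\frac{X_t^\top P_{t-1}X_t}{2\sigma^2}\right).
$$

Write the squared singular values of $\mathcal K(X)$ as $2\sigma^2x_j$. Multiplying over $t$ gives

$$
\sum_j\log(1+x_j)\le\Phi(X)\le k\log\lambda .
$$

At most $k$ of the $x_j$ exceed $\lambda$. By concavity, each of the others is at most $\lambda\log(1+x_j)/\log\lambda$, so their sum is at most $\lambda k$. Thus

$$
\operatorname{tail}_k(\mathcal K(X))^2\le2\sigma^2\lambda k=84\lambda^3\nu^2 .
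$$

Removing $N(I-M)$ costs at most $2\lambda\nu$. Finally, $\sqrt{84}\,\lambda^{3/2}+2\lambda\le\lambda^2$ for $\lambda\ge100$. ∎

### B.2 Separating the scales

Round each $b_j$ up to an integer power of $\lambda^2$. This can only increase $\|\cdot\|_{\min}$, and $D$ has a $(\rho,\lambda\Gamma)$-splitting for the rounded weights. Returning to the original weights increases $|\Pi|$ by a factor of at most $\lambda$.

Partition the columns into 38 classes according to the exponent of $\lambda^2$ modulo 38. Set

$$
\omega=\lambda^{19},\qquad \nu=\lambda\Gamma/\omega=\lambda^{-18}\Gamma,\qquad k=42\rho .
$$

For each class, with rounded weights, we will construct $\Pi$ such that

$$
\operatorname{rank}(I-\Pi)\le4k,\qquad|\Pi|\le4\lambda^2,\qquad\|D\Pi\|_{\min}\le6\lambda^3\nu. \tag{10}
$$

The direct sum of these matrices proves Proposition 2, because $38\cdot4k=6384\rho$, $4\lambda^3\le\lambda^4$ and $6\sqrt{38}\le\lambda$.

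### B.3 Two sweeps and one truncation

Fix a class. Its columns form groups with weights $\beta_t=\beta_0\omega^{4t}$, where empty groups are allowed. In this subsection, $X_{[t]}$ denotes the columns of $X$ in group $t$. We have $D=E+F$, with both ranks at most $\rho$ and with $\|E\|_A,\|F\|_B\le\omega\nu$. Define

$$
\mathcal K_A(X)=\bigoplus_t\mathbf 1_{\{a_i<\beta_t\omega^2\}}\,A^{1/2}X_{[t]},\qquad
\mathcal K_B(X)=\bigoplus_t\mathbf 1_{\{a_i\ge\beta_t\omega^{-2}\}}\,\beta_t^{1/2}X_{[t]},
$$

where the indicators denote row projectors.

*First sweep.* Order the groups by decreasing weight. Associate with group $t$ the rows satisfying $a_i<\beta_t\omega^{-2}$. The preceding row projector then selects $a_i<\beta_t\omega^2$, and we define $P_0$ by the same rule.

On the resulting staircase, $a_i\le\omega^{-2}b_j$, so $\|(A^{1/2}F)|_\Omega\|_F\le\nu$. Apply Lemma 2 to $Y=A^{1/2}D$ and $Y_0=A^{1/2}E$, and call its output $M_1$. Let $D_1,E_1,F_1$ be the products of $D,E,F$ with $I-M_1$. Then

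$$
\operatorname{tail}_k(\mathcal K_A(E_1))\le\lambda^2\nu .
$$

By causality, an entry $(l,j)$ of $M_1$ can be nonzero only if $b_l\ge b_j$. Let $M_1^{(d)}$ retain the entries with $b_l=\omega^{4d}b_j$. It occupies a single block diagonal, so $\|M_1^{(d)}\|_2\le\lambda$. Since

$$
B^{-1/2}M_1B^{1/2}=\sum_{d\ge0}\omega^{-2d}M_1^{(d)},
$$

we obtain $|I-M_1|\le2\lambda$. In particular, $\|E_1\|_A,\|F_1\|_B\le2\lambda\omega\nu$.

*Second sweep.* Order the groups by increasing weight. Associate with group $t$ the rows satisfying $a_i\ge\beta_t\omega^2$. The preceding projector now selects $a_i\ge\beta_t\omega^{-2}$.

On this staircase, $b_j\le\omega^{-2}a_i$. Lemma 2 therefore applies to $Y=D_1B^{1/2}$ and $Y_0=F_1B^{1/2}$, with $2\lambda\nu$ in place of $\nu$. Call its output $\widetilde M$, and let $\widetilde M^{(d)}$ retain the entries $(l,j)$ with $b_j=\omega^{4d}b_l$. Put

$$
M_2=B^{1/2}\widetilde MB^{-1/2}=\sum_{d\ge0}\omega^{-2d}\widetilde M^{(d)} .
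$$

As before, $|I-M_2|\le2\lambda$. Let $D_2,E_2,F_2$ be the products of $D_1,E_1,F_1$ with $I-M_2$. Then $\|E_2\|_A,\|F_2\|_B\le4\lambda^2\omega\nu$, and

$$
\operatorname{tail}_k(\mathcal K_B(F_2))\le2\lambda^3\nu. \tag{11}
$$

The second sweep essentially preserves the result of the first. The matrix $\widetilde M^{(0)}$ is block diagonal, so right multiplication by it commutes with $\mathcal K_A$. Also, $\|M_2-\widetilde M^{(0)}\|_2\le2\lambda\omega^{-2}$. Hence

$$
\operatorname{tail}_k(\mathcal K_A(E_2))\le2\lambda\cdot\lambda^2\nu+2\lambda\omega\nu\cdot2\lambda\omega^{-2}\le3\lambda^3\nu. \tag{12}
$$

*Truncation.* Define

$$
\mathcal D(X)=\bigoplus_t\operatorname{diag}_i\left(\sqrt{\min(a_i,\beta_t)}\right)X_{[t]},
$$

so that $\|\mathcal D(X)\|_F=\|X\|_{\min}$.

On the rows retained by $\mathcal K_A$, the matrix $\mathcal D(E_2)$ is a diagonal contraction times $\mathcal K_A(E_2)$. On the other rows, $\beta_t\le\omega^{-2}a_i$, so that part has Frobenius norm at most $\|E_2\|_A/\omega\le4\lambda^2\nu$. The same argument applies to $F_2$ and $\mathcal K_B$, whose omitted rows have $a_i<\omega^{-2}\beta_t$. By (11) and (12),

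$$
\operatorname{tail}_{2k}(\mathcal D(D_2))\le5\lambda^3\nu+8\lambda^2\nu\le6\lambda^3\nu .
$$

The matrix $\mathcal D(D_2)$ is known. Compute its SVD block by block, and let $M_3$ project onto its $2k$ leading right singular vectors, or onto all of them if there are fewer. Then $M_3$ commutes with $B$, so $|I-M_3|\le1$. Moreover,

$$
\|D_2(I-M_3)\|_{\min}=\operatorname{tail}_{2k}(\mathcal D(D_2)).
$$

The product $\Pi=(I-M_1)(I-M_2)(I-M_3)$ satisfies (10). ∎

## Appendix C. Proof of Theorem 2

Take a label cover instance from Theorem 4 with $d=2c+1$. Put $q=|\Sigma|$ and $s=2|\mathcal E|$.

**A linear system.** Introduce a variable $x_{e,w,\alpha}$ for every edge $e$, endpoint $w$ of $e$, and label $\alpha$. Let $Fx=g$ consist of the equations

$$
\sum_\alpha x_{e,u,\alpha}=1,\qquad
x_{e,u,\alpha}=\sum_{\beta:(\alpha,\beta)\in\pi_e}x_{e,v,\beta},\qquad
x_{e,w,\alpha}=x_{e',w,\alpha}.
$$

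Here $e=(u,v)$ in the first two families, and $e,e'$ share the endpoint $w$ in the third. A labeling that satisfies every edge gives a $0/1$ solution $x^*$ with $s$ nonzero entries.

Conversely, suppose that $x$ has at most $ts$ nonzero entries and $\|Fx-g\|_\infty\le\xi$, where $\xi=1/(4q^2)$. We claim that the value of the instance is at least $t^{-2}$.

Let $\Lambda_w$ contain the labels whose variables at $w$ are nonzero for all incident edges. For an edge $e=(u,v)$, some $\alpha$ has $x_{e,u,\alpha}\ge3/(4q)$. Some compatible $\beta$ then has $x_{e,v,\beta}\ge1/(2q^2)$. Both numbers exceed $\xi$, so $\alpha\in\Lambda_u$ and $\beta\in\Lambda_v$. Independent uniform choices from the lists satisfy $e$ with probability at least $4/(|\Lambda_u|+|\Lambda_v|)^2$. The average of $|\Lambda_u|+|\Lambda_v|$ over the edges is at most $2t$. Jensen's inequality proves the claim.

Pad the system with zeros so that $F$ is $p\times p$, where $p\ge N$ is polynomial in $N$. If it has no solution of Euclidean norm at most $\sqrt p$, the instance does not have value one, and we are done. Otherwise let $x_0$ be its minimum-norm solution. This vector is rational and computable in polynomial time.

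**The three-term norm.** Let $\Delta=\operatorname{diag}(1,\dots,p)$ and $J=\mathbf 1e_1^\top\in\mathbb R^{p\times p}$. Define

$$
L_1=\begin{bmatrix}I\\I\\F\end{bmatrix},\quad R_1=\begin{bmatrix}I&\Delta&J\end{bmatrix},\qquad
L_2=\begin{bmatrix}I\\\Delta\\0\end{bmatrix},\quad R_2=-\begin{bmatrix}I&I&0\end{bmatrix}.
$$

For $j=3,\dots,8$, let $(L_j,R_j)$ run through the six pairs $(e_a\otimes I,\ e_b^\top\otimes I)$ with distinct $a,b\in\{1,2,3\}$. The diagonal blocks of $\sum_jL_jZ_jR_j$ are

$$
Z_1-Z_2,\qquad Z_1\Delta-\Delta Z_2,\qquad FZ_1J. \tag{13}
$$

For a vector $x$, define $Z(x)=\bigoplus_{j=1}^8Z_j$ by taking $Z_1=Z_2=\operatorname{diag}(x)$ and choosing $Z_3,\dots,Z_8$ to cancel the six off-diagonal blocks of this sum. The map $x\mapsto Z(x)$ is linear, and $\operatorname{rank}Z(x)$ is at most 14 times the number of nonzero entries of $x$.

Let $L=[L_1\ \cdots\ L_8]$, and let $R$ be the vertical stack of the $R_j$. Then $LZ(x)R=0\oplus0\oplus Fxe_1^\top$. Set $n=8p$, $r=14s$ and $W=Z(x_0)$. For an integer $h$ to be chosen below, put $\Theta=\operatorname{diag}(h,h^2,\dots,h^8)\otimes I$ and

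$$
\|E\|_Q^2=\|\Theta E\Theta^{-1}\|_F^2+\|\Theta^{-1}E\Theta\|_F^2+h^2\|LER\|_F^2 .
$$

This norm has $\kappa\le h^{14}n^{\mathcal O(1)}$.

**Completeness.** Suppose that the value is one. Then $Z(x^*)$ has rank at most $r$. The error $E=Z(x_0-x^*)$ is block diagonal and satisfies $LER=0$. Therefore

$$
\mathrm{opt}_r\le\sqrt2\,\|E\|_F\le n^{c_1}
$$

for an absolute constant $c_1$, independently of $h$.

**Soundness.** Suppose that a matrix $Z$ satisfies

$$
\operatorname{rank}(Z)\le r(\log n)^c,\qquad\|W-Z\|_Q\le n^{c+c_1}. \tag{14}
$$

Call a matrix or vector *small* if its Frobenius norm is at most $n^{c+\mathcal O(1)}/h$.

By the definition of the norm, the off-diagonal blocks of $Z$ and the matrix $L(W-Z)R$ are small. Let $Z_j$ now denote the diagonal blocks of $Z$. Since $L$ and $R$ have polynomially bounded norms, (13) shows that

$$
Z_1-Z_2,\qquad Z_1\Delta-\Delta Z_2,\qquad FZ_1\mathbf 1-g
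$$

are small. Hence so is $Z_1\Delta-\Delta Z_1$, whose $(i,j)$ entry is $(j-i)(Z_1)_{ij}$. Thus $Z_1$ differs from its diagonal part by a small matrix.

Retain the $\operatorname{rank}(Z_1)$ diagonal entries of largest magnitude to form a vector $x$. By the Eckart–Young theorem, the vector of discarded entries is small. Therefore $Fx-g$ is small, and $x$ has at most $14s(\log n)^c$ nonzero entries.

Choose $h=n^{c+\mathcal O(1)}$ large enough that $\|Fx-g\|_\infty\le\xi$. Then $\kappa\le n^{c'}$ for some $c'$ depending only on $c$. By the claim above, the instance has value at least $(14(\log n)^c)^{-2}$, which exceeds $(\log N)^{-d}$ for large $N$.

An algorithm for the task in Theorem 2 returns a matrix satisfying (14) whenever the value is one. No such matrix exists when the value is at most $(\log N)^{-d}$. Checking (14) therefore decides the NP-hard problem of Theorem 4. ∎
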